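# Orienting Survivable Networks under Node Failures and Uncertain Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Nash-Williams, every graph has an orientation that retains half of the edge-connectivity, rounded down, of every pair of nodes. We prove a counterpart for node-connectivity with a polylogarithmic loss. Every simple graph with $n$ nodes has an orientation in which any two nodes joined by $\kappa$ internally disjoint paths are joined by $\lfloor \kappa/O(\log^2 n)\rfloor$ such directed paths in each direction. The same orientation serves every mixture of node- and edge-connectivity. More generally, we consider $K$ scenarios, each asking for paths between two disjoint sets of nodes. We show that $O(\log n\,(r\log n+\log K))$ disjoint undirected paths suffice to retain $r$ disjoint directed paths, in all scenarios at once. The orientation is computed in randomized polynomial time without knowledge of the scenarios. For constant $r$ and $n^2\le K\le 2^{\sqrt n}$, the bound is optimal up to a constant factor, even if the scenarios are known.

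Keywords: survivable network design, graph orientation, node-connectivity, two-stage network design, ear decomposition

## 1. Introduction

*Motivation.* Orientation theorems are the basis of the directed models used in survivable network design. Magnanti and Raghavan [14] build on the theorem of Nash-Williams [15] for edge-connectivity. Chimani et al. [2] use an orientation property for node-connectivity requirements of at most two.

Ljubić, Mutzel, and Zey [13] carry this approach over to the two-stage stochastic problem and meet two obstacles. First, different scenarios may use a first-stage edge in opposite directions, so their models leave the first stage undirected. Second, suitable orientation properties are missing for higher node-connectivity and for combined node- and edge-connectivity requirements. They list these cases as open problems.

Both obstacles concern one orientation that has to work in many situations: for many demands, or after the failure of many different sets of nodes. In this article we ask how much connectivity must be given up to obtain such an orientation.

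*Previous work.* Most results on node-connectivity concern graphs that are highly connected as a whole. Thomassen [19] characterized the graphs with a 2-connected orientation. For $r\ge3$, deciding whether an $r$-connected orientation exists is NP-hard [5]. Garamvölgyi et al. [9] proved that connectivity $O(r^2)$ is sufficient; see [1] for improved bounds. If the connectivity of the whole graph is much larger than $\log n$, then directing the edges independently at random retains almost half of it [16]. This method fails for individual pairs, as a bundle of long parallel paths shows.

A single pair is treated in [6], and rooted element-connectivity by Király and Lau [12]. Cygan, Kortsarz, and Nutov [3] formulate the design problem with oriented pairwise requirements and solve its node-connectivity version for one pair with equal requirements in both directions. We are not aware of a published orientation theorem for the node-connectivities of all pairs in an arbitrary graph.

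Fukunaga [8] studies orientations that preserve the edge-connectivity between given pairs of sets. Elberfeld et al. [7] show that an $\Omega(1/\log n)$ fraction of any list of paths in a tree can be directed as prescribed, and that this is best possible.

*Our contribution.* We give a general orientation theorem and determine its limits.

*Upper bounds:* We construct a single orientation for all failure sets and all $K$ scenarios, where a scenario is a pair of disjoint node sets (Theorem 2). It preserves the node-, edge-, and mixed connectivities of all pairs of nodes up to a factor $O(\log^2 n)$ and rounding (Corollary 1). No assumption is made on degrees or on global connectivity.

*Lower bounds:* For $n^2\le K\le2^{\sqrt n}$, connectivity $\Omega(\log n\log K)$ may be needed to retain even one directed path per scenario (Theorem 3). This matches the upper bound. For pairs of single nodes, our bound is within a factor $O(\log n)$ of the best possible.

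*Organization of the paper.* Section 2 contains the definitions and the main result. In Section 3 we decompose the graph into cycles and ears. Section 4 directs the ears at random and proves the main result. Lower bounds follow in Section 5.

## 2. The orientation problem

*Definition.* Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes. We write $\log$ for the binary logarithm. A *scenario* is an ordered pair $(S,T)$ of disjoint subsets of $V$. A *failure set* is a set $W\subseteq V\cup E$. By $\lambda_{G-W}(S,T)$ we denote the maximum number of edge-disjoint paths from $S\setminus W$ to $T\setminus W$ in $G-W$.

For a set $U\subseteq V$ of unreliable nodes, let $\kappa^U_G(S,T)$ be the maximum number of edge-disjoint $S$-$T$-paths such that each node of $U$ lies on at most one of them. For an orientation $D$, define $\kappa^U_D(S,T)$ with directed paths. For two nodes $u,v$, the choice $U=\emptyset$ gives edge-connectivity, and $U=V\setminus\{u,v\}$ gives node-connectivity. Intermediate choices give mixed requirements.

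For comparison, we recall the classical result.

**Theorem 1 (Nash-Williams [15]).** *Every graph $G$ has an orientation $D$ with $\kappa^\emptyset_D(u,v)\ge\lfloor\kappa^\emptyset_G(u,v)/2\rfloor$ for all distinct nodes $u,v$.*

Our main result is the following.

**Theorem 2.** *There are a constant $c$ and a randomized polynomial-time algorithm that, given only $G$, computes an orientation $D$ with the following property. For any fixed scenarios $(S_1,T_1),\dots,(S_K,T_K)$, with probability at least $1-1/n$, every $k$ and every failure set $W$ with*

$$\lambda_{G-W}(S_k,T_k)\ \ge\ c\log n\,\big((|W|+1)\log n+\log K\big)$$

*admit a directed path from $S_k\setminus W$ to $T_k\setminus W$ in $D-W$.*

**Corollary 1.** *Let $c'=c+1$.*

*(a) For any $K$ scenarios there is an orientation $D$ such that, for all $k$, all $U\subseteq V$, and all integers $r\ge1$,*

$$\kappa^U_G(S_k,T_k)\ge c'\log n\,(r\log n+\log K)\quad\Longrightarrow\quad\kappa^U_D(S_k,T_k)\ge r.$$

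*(b) There is an orientation $D$ such that, for all distinct nodes $u,v$ and all $U\subseteq V$,*

$$\kappa^U_D(u,v)\ \ge\ \left\lfloor\frac{\kappa^U_G(u,v)}{3c'\log^2 n}\right\rfloor .$$

Proof. Take $D$ satisfying the conclusion of Theorem 2, and suppose $\kappa^U_D(S_k,T_k)<r$. By Menger's theorem, some $W\subseteq U\cup E$ with $|W|\le r-1$ meets all directed $S_k$-$T_k$-paths. On the other hand, $\lambda_{G-W}(S_k,T_k)\ge\kappa^U_G(S_k,T_k)-|W|$. Under the hypothesis of (a), this contradicts the choice of $D$. For (b), apply (a) to the $K\le n^2$ ordered pairs of nodes. □

*Two-stage interpretation.* Let $G$ be the network bought in the first stage. Suppose that scenario $k$ attaches two new customers by recourse edges to $S_k$ and $T_k$, respectively. Their node-connectivity is then $\kappa^V_G(S_k,T_k)$. Thus Corollary 1(a) bounds the loss caused by directing the first stage in advance.

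Some restriction on the recourse is necessary. To see this, let the first stage be a matching with edges $e_{ij},e'_{ij}$ for $1\le i,j\le r$, each with a reference direction. Two scenarios each complete it to $r$ internally disjoint $s$-$t$-paths:

- In the first, path $i$ traverses $e_{ij}$ and $e'_{ij}$ forwards, for all $j$.
- In the second, path $j$ traverses $e_{ij}$ forwards and $e'_{ij}$ backwards, for all $i$.

Every path of the first scenario conflicts with every path of the second. Hence no orientation of the matching gives both scenarios a directed path, however large $r$ is.

## 3. Decomposition

In this section, $H$ is a simple 2-edge-connected graph with $N$ nodes, and $L$ is an integer with $2^L>N$. We combine cycle separators [11], ear decompositions in the spirit of Robbins [17], and the heavy paths of Sleator and Tarjan [18].

### 3.1. Blocks and cores

The first lemma is a weighted form of Kao's cycle separator theorem [11]. We include the short proof.

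**Lemma 1.** *Let $F$ be a connected simple graph with positive node weights of total $w$. In polynomial time one can find a single node or a cycle $C$ such that every component of $F-V(C)$ has weight at most $w/2$.*

Proof. Call a path *balanced* if deleting its nodes leaves only components of weight at most $w/2$. In a depth-first search tree, the path from the root to the lowest node whose subtree weighs more than $w/2$ is balanced. Shorten it at either end as long as it stays balanced, and call the result $P$.

If $P$ is a single node, we are done. Otherwise, let $a$ and $b$ be its ends. Restoring $a$ to $F-V(P)$ creates a component of weight more than $w/2$ that contains $a$, and likewise for $b$. These two components share a node outside $P$. Hence some component of $F-V(P)$ is adjacent to both $a$ and $b$. A path through it closes $P$ to the required cycle. □

We recursively define node sets called *blocks*. Each block $B$ is a single node or induces a 2-edge-connected subgraph. It carries positive integer node weights $\omega_B$ of total $w(B)$. The *top block* is $V(H)$, with unit weights. A block $B$ is processed as follows.

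**Step 1: Core.** Apply Lemma 1 to $H[B]$. The resulting node or cycle is the *core* of $B$.

**Step 2: Sub-blocks.** Let $J$ be a component of $H[B]$ minus the nodes of the core. Deleting the bridges of $J$ splits it into node sets, which are *sub-blocks* of $B$. The bridges join these sub-blocks into a tree. Choose one edge between the core and $J$, and root the tree at the sub-block that this edge reaches. The *entry edge* $e(B')$ of a sub-block $B'$ is the chosen edge if $B'$ is the root, and otherwise the bridge to its parent. Do this for every $J$.

**Step 3: Weights.** Let $w(B')$ be the total $\omega_B$-weight of $B'$ and its descendants in this tree. For $a\in B'$, let $\omega_{B'}(a)$ be $\omega_B(a)$ plus the sum of $w(B'')$ over the children $B''$ whose entry edge is incident to $a$. These weights sum to $w(B')$. Process all sub-blocks recursively.

The blocks form a laminar family, and their cores partition $V(H)$. Let $B(a)$ be the block whose core contains $a$. This is the smallest block containing $a$. Every sub-block $B'$ of $B$ has $w(B')\le w(B)/2$, so

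$$\text{every node lies in at most } L \text{ blocks.}\tag{1}$$

### 3.2. Ears

Every edge that does not belong to a core cycle is *owned* by the smallest block containing both of its ends. We give it a reference direction as follows. An entry edge $e(B')$ points into $B'$. Every other edge owned by $B$ has an end in the core of $B$ and points to such an end. The words *head* and *tail* always refer to this direction.

Let $B'$ be a sub-block of $B$. At least two edges of $H[B]$ join $B'$ to $B\setminus B'$, and only $e(B')$ has its head in $B'$. We choose one of the others as the *exit edge* $f(B')$. If $B'$ has children in the tree of Step 2, we choose the entry edge of a child of maximum weight.

An *ear* is a maximal sequence of owned edges obtained by letting $f(B')$ follow $e(B')$, for all sub-blocks $B'$. The ears partition the owned edges. All edges of an ear have the same owner $B$. The ear passes through a sequence of sub-blocks of $B$, possibly empty, and ends in the core of $B$. We say that an ear lies *inside* a block if its owner is contained in that block.

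Fix a cyclic direction on every core cycle. An orientation of $H$ is then specified by giving each ear a sign: $+$ directs all its edges along the reference direction, and $-$ against it.

**Lemma 2.** *For every choice of signs, every block induces a strongly connected digraph.*

Proof. Consider a block $B$. Its core is strongly connected, and so are its sub-blocks, by induction. Contract each of them. Now add the ears owned by $B$ to the core, following the trees of Step 2 from their roots. Each ear is a directed path or cycle whose ends are already present, so strong connectivity is preserved. Every sub-block is reached through its entry edge. □

Next, we arrange the ears in a forest. An ear *starts* at the tail of its first edge. Let the ear $Q$ start at $a$. If $B(a)$ is the top block, then $Q$ is a root. Otherwise, its *parent* is the ear containing $e(B(a))$.

**Lemma 3.** *(a) The parent relation defines a forest in which every downward path has at most $2L$ ears.*

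*(b) Let an ear $Q$ start in a block $B$ other than the top block. Then $Q$ is a proper descendant of the ear containing $e(B)$, and all ears strictly between them lie inside $B$.*

Proof. (a) If the first edge of an ear is not an entry edge, then the ear has just one edge and no children. For any other ear $Q$, with first edge $e(B')$, put $w(Q)=w(B')$. Every sub-block through which $Q$ passes has weight at most $w(Q)$. The *level* of $Q$ is the number of blocks that properly contain its owner.

Let such an ear $Q$ have owner $B$, starting node $a$, and parent $P$. Then $w(B(a))\le w(P)$. There are three cases.

1. The node $a$ lies in the core of $B$. Then $w(Q)\le w(B)/2\le w(P)/2$, and the level of $Q$ is one more than that of $P$.
2. The node $a$ lies in the core of a sub-block $B_1$ of $B$. The first edge of $Q$ is not $f(B_1)$, so $w(Q)\le w(B_1)/2\le w(P)/2$. The two levels are equal.
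3. The node $a$ lies in a sub-block $B_1$ of $B$, but not in its core. Node weights never decrease in the recursion, so $w(Q)<\omega_{B_1}(a)\le w(B(a))\le w(P)$. The level of $Q$ is smaller than that of $P$.

Weights strictly decrease from parent to child, so the relation is acyclic. On a path from a root, Cases 1 and 2 together occur at most $L-1$ times. Roots have level zero, so Case 3 occurs at most as often as Case 1. Counting the root and possibly one final ear without an entry edge, the path has at most $2L$ ears.

(b) Let $Q$ start at $a\in B$. If $B(a)=B$, its parent contains $e(B)$. Otherwise, its parent lies inside $B$ and hence starts in $B$. We repeat the argument with the parent; by (a), this terminates. □

## 4. Deriving the orientation

### 4.1. Random signs

Let $\varepsilon=1/(8L)$. For every ear $Q$ we make two *draws*, all mutually independent. First, $Q$ *resets* with probability $\varepsilon$. Second, it receives a uniformly random sign $\tau(Q)$. Going down the forest, define

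$$\sigma(Q)=\begin{cases}\tau(Q)&\text{if $Q$ is a root, or if $Q$ or its parent resets,}\\ \sigma(\text{parent of }Q)&\text{otherwise.}\end{cases}$$

Let $\vec H$ be the orientation given by the signs $\sigma$. It can be computed in polynomial time. We will use that

$$\text{among any $4L$ or fewer ears, none resets with probability at least } 1/2.\tag{2}$$

**Lemma 4.** *Let $X,S,T$ be pairwise disjoint node sets of $H$ with $x=|X|\ge1$. Suppose that $H-X$ contains $\mu$ edge-disjoint $S$-$T$-paths. Then*

$$\Pr[\vec H-X\text{ has no directed $S$-$T$-path}]\ \le\ \exp\!\Big(2xL-\frac{\mu}{4608L}\Big).$$

As in hierarchical connectivity oracles [4], the starting point is that a few failures touch only a few blocks. We enumerate the possible reachable sets on the cores of those blocks. For each such set, the remaining paths give many independent chances to leave it.

### 4.2. Proof of Lemma 4

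*Patterns.* Call a block *damaged* if it meets $X$. By (1), at most $xL$ blocks are damaged. Let $Y\supseteq X$ be the set of nodes in their cores. An *atom* is an undamaged sub-block of a damaged block. The atoms partition $V(H)\setminus Y$. By Lemma 2, each of them is strongly connected in $\vec H-X$.

The *pattern* of $\vec H$ is the set of nodes of $Y\setminus X$ reachable from $S$ in $\vec H-X$. A core in $Y$ that avoids $X$ is contained in the pattern or disjoint from it. A core with $j\ge1$ nodes of $X$ splits into at most $j$ directed paths, and the pattern meets each in a final subpath, possibly empty. Since the directions of the cores are fixed, the pattern belongs to a fixed list of at most

$$2^{xL}N^x\le2^{2xL}\tag{3}$$

sets of this form.

Fix a set $Z$ from this list. We bound the probability that $Z$ is the pattern and that there is no directed $S$-$T$-path. We may assume that $S\cap Y\subseteq Z$, that $T\cap Z=\emptyset$, and that no atom meets both $S$ and $T$. Otherwise this probability is zero.

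Contract every atom in $H-X$. In the contracted graph, the *sources* are the nodes of $Z$ and the atoms meeting $S$. The *sinks* are the nodes of $Y\setminus(X\cup Z)$ and the atoms meeting $T$. The event under consideration excludes a directed path from a source to a sink. It therefore suffices to bound the probability that no such path exists.

*Shape of the paths.* The given paths yield $\mu$ edge-disjoint source-sink paths in the contracted graph, with no source or sink in their interiors. All their interior nodes are therefore atoms. We fix these paths independently of the draws.

Discard every path that uses a core edge. Such a path consists of one edge between $Z$ and $Y\setminus(X\cup Z)$, so there are at most $x$ of them. Also discard the at most $2xL$ paths that use $e(B)$ or $f(B)$ for a damaged block $B$.

Every edge $g$ of a remaining path is owned by a damaged block and has the following properties.

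- **(A)** If the head of $g$ lies in an atom $B$, then $g=e(B)$.
- **(B)** If $g$ is not the first edge of its ear, then $g=f(B)$ for an atom $B$.

For (A), the head is not in the core of the owner. Hence $g$ is the entry edge of a sub-block of the owner. This sub-block is undamaged because the path was not discarded, so it is the atom $B$. For (B), $g$ is the exit edge of a sub-block of its owner, which is undamaged for the same reason.

By (A), no interior node of a path is the head of both adjacent path edges. Thus the path has a *top* node from which all its edges point away. The top divides the path into two halves, one leading to the source and one to the sink.

In each half, find the earliest edge that is the first edge of an ear. The part from this edge onwards is a *leg*. If there is no such edge, the leg is empty and is located at the end of the half. Each path thus has a *source leg* and a *sink leg*. The nodes at which they begin are the *feet* of the path, and the part between the feet is its *spine*.

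Properties (A) and (B) imply the following.

- A leg contains the first edge of every ear that it uses.
- If the top lies in $Y$, the whole path is one leg.
- If the top is an atom $B$, the spine has no edges, or it begins with $f(B)$ and stays on that ear.

A sink leg is *good* if all its ears have sign $+$. A source leg is *good* if all its ears have sign $-$. Empty legs are good. Thus a good leg is directed as required for a source-sink path.

*Groups.* Let $P$ be an ear owned by a damaged block, and consider the sequence of sub-blocks through which it passes. A *segment* of $P$ is a maximal run of consecutive atoms in this sequence. It is *initial* if it begins the sequence. Every atom belongs to exactly one segment. At most $xL$ segments are not initial, since each directly follows a damaged block.

The paths whose tops lie in the same segment form a *group*. Their feet lie in that segment, except that a spine may continue from the last segment of $P$ to the final node of $P$. A leg located at this final node is empty. Each path with its top in $Y$ forms a group by itself.

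Discard all groups that consist of one path and belong to a non-initial segment. At least $\mu-4xL$ paths remain.

*Territories.* By Lemma 3(b), the ears of a nonempty leg lie on one downward path of the ear forest. The part of this path from the first to the last ear of the leg is its *chain*. If the leg begins in an atom $B$ of a segment of $P$, its *extended chain* also includes the ears strictly between $P$ and the chain. These additional ears lie inside $B$. By Lemma 3(a), chains and extended chains have at most $2L$ ears.

The *territory* of a leg consists of the ears it uses and the ears inside the atoms it enters. It contains the chain. Different legs have disjoint territories: the legs are edge-disjoint, each contains the first edge of every ear it uses, and each enters an atom only through its entry edge.

The *base* of a group on a segment of $P$ consists of the ears inside the atoms of that segment, together with $P$ if the segment is initial. A group with its top in $Y$ has an empty base. Different bases are disjoint. The *territory* of a group is the union of its base and the territories of its legs.

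The base of a group on $P$ can meet the territory of a leg only if that leg uses $P$. At most one leg does so. This leg does not belong to the group itself, because the ears of the group's own legs are proper descendants of $P$.

Draw an arc from each group to the group containing this leg, if there is one. The resulting digraph has no loops and has out-degree at most one, so its underlying graph is 3-colorable. We keep one color class containing at least

$$(\mu-4xL)/3\tag{4}$$

paths. The territories of the kept groups are pairwise disjoint.

*Success of one group.* Say that a nonempty leg *fires* if all of the following hold:

- The first ear of its chain resets.
- No other ear of its chain resets.
- The first two ears of its chain, or the only one, draw the sign $\tau$ that the leg needs.

An empty leg always fires. A leg that fires is good, whatever the other draws are. Different legs fire independently, each with probability at least $q=\varepsilon/8$ by (2).

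A group with its top in $Y$ *succeeds* if its nonempty leg fires. A group on a segment of $P$ *succeeds* if it has a good source leg and a good sink leg such that $P$ is directed from the foot of the former to the foot of the latter. Equal feet are allowed. In either case, success gives a directed source-sink path.

We claim that for a group with $j$ paths, and for any values of the draws outside its territory,

$$\Pr[\text{the group does not succeed}]\le\exp(-\varepsilon j/192).\tag{5}$$

*Case 1: the top lies in $Y$.* Here $j=1$, and the group succeeds with probability at least $\varepsilon/8$.

*Case 2: $j=1$ and the spine has an edge.* The segment is initial, so its ear $P$ belongs to the territory. The feet are distinct, so the extended chains of the nonempty legs are disjoint. Consider the following event: $P$ resets and draws the sign needed by the spine, the first ear of each extended chain draws the sign needed by its leg, and no ear of these extended chains resets. This event implies success. By (2), its probability is at least $\varepsilon/16$.

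*Case 3: all other groups.* Suppose first that $j\ge2$, and let $i=\lfloor j/2\rfloor$. Sort the paths by the positions of their tops along $P$, and let $M$ be the top of path number $i+1$. At most one path uses $f(M)$. Hence at least $i$ paths have both feet at or before $M$; call them *early*. At least $i$ paths have both feet at or after $M$; call them *late*. If $j=1$, the two feet coincide. We then put $i=1$ and call the path both early and late. In all cases $i\ge j/3$.

Condition also on the draws of $P$, so that $\sigma(P)$ is fixed. If $\sigma(P)=+$, select $i$ source legs of early paths and $i$ sink legs of late paths. If $\sigma(P)=-$, interchange early and late. The group succeeds if each of the two selections contains a good leg.

Let $y=(1-q)^i$. For each selection, the probability that none of its legs fires is at most $y$. So the failure probability is at most $2y$.

We need a second bound for small groups. One selection needs the sign $\sigma(P)$. Take one of its legs. This leg is good if it is empty, or if the first ear of its extended chain draws $\tau=\sigma(P)$ and no ear of the extended chain resets. This has probability at least $1/4$ and is independent of the firing of the legs in the other selection. Hence the failure probability is also at most $1-(1-y)/4$.

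Finally,

$$\min\{2y,\ 1-(1-y)/4\}\le y^{1/8}\qquad(0\le y\le1).$$

For $y\le1/4$, this follows from $2y\le y^{1/2}$. On $[1/4,1]$, the concave function $y^{1/8}$ is at least $1-(1-y)/4$ at both ends, and hence throughout. Since $y^{1/8}\le\exp(-qj/24)$, this proves (5).

*Combining the groups.* Order the kept groups as follows. Groups with their top in $Y$ come first. The others follow by increasing depth of their ear $P$ in the ear forest. Among groups on the same ear, the initial segment comes first.

The success of a group with its top in $Y$ depends only on its own territory. The success of a group on $P$ depends only on its own territory, on $P$, and on the ancestors of $P$. By Lemma 3(b), the territory of a group on $P'$ consists of proper descendants of $P'$, together with $P'$ itself if the segment is initial. It follows that the success of a group never depends on the territory of a later group.

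Reveal first all draws outside the kept territories, and then these territories in the chosen order. By (4) and (5), the probability that no group succeeds is at most

$$\exp\!\Big(-\frac{\varepsilon(\mu-4xL)}{576}\Big)=\exp\!\Big(\frac{x}{1152}-\frac{\mu}{4608L}\Big).$$

We sum over the sets $Z$ counted in (3). Since $2xL\ln2+x/1152\le2xL$, Lemma 4 follows. □

### 4.3. Proof of Theorem 2

We may assume that $G$ has an edge. Delete its isolated nodes, subdivide every edge once, and add a new node $z$ adjacent to all other nodes. The resulting graph $H$ is simple and connected. Each of its edges lies in a triangle, so it is 2-edge-connected. It has $N\le n^2$ nodes. Put $L=\lfloor2\log n\rfloor+1\le3\log n$, and compute $\vec H$.

If the two halves of an edge of $G$ form a directed path in $\vec H$, direct the edge accordingly. Otherwise, direct it arbitrarily. This defines $D$.

For a failure set $W$, let $X$ consist of $z$, the nodes of $W$, and the subdivision nodes of the edges of $W$. Isolated nodes of $G$ play no role and are omitted from all sets. Then $x=|X|=|W|+1$. Edge-disjoint paths in $G-W$ give edge-disjoint paths in $H-X$. Conversely, a directed path in $\vec H-X$ between nodes of $G$ gives a directed path in $D-W$.

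With $c=36\cdot4608$, the hypothesis of Theorem 2 implies

$$\lambda_{G-W}(S_k,T_k)\ge4608L\,(4xL+\ln K).$$

By Lemma 4, the conclusion fails for this pair $(k,W)$ with probability at most $e^{-2xL}/K$. There are at most $N^{x-1}\le e^{(x-1)L}$ failure sets of size $x-1$. Hence the total failure probability is at most

$$\sum_{x\ge1}e^{-(x+1)L}\le2e^{-2L}\le\frac{2}{n^4}\le\frac1n.\qquad\square$$

## 5. Lower bounds

Both bounds in this section rest on the known fact that an orientation of a binary tree may serve only a logarithmic fraction of the requested pairs [7]. We prove the form that we need.

In a complete binary tree of depth $d$, choose a level from $\{0,\dots,d-1\}$, then a node $z$ on this level, and then an ordered pair of leaves with lowest common ancestor $z$. All choices are uniform. Let $\pi$ be the resulting distribution.

**Lemma 5.** *In every orientation of the tree, a pair drawn from $\pi$ is joined by a directed path with probability at most $1/d$.*

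Proof. For a node $z$ other than the root, let $s(z)$ be the fraction of leaves in its subtree whose path to the parent of $z$ is directed, in either direction. Thus $s=1$ at the leaves. Put $s=0$ at the root.

Let $z$ have children $z_1,z_2$, and let $p(z)$ be the probability in question, conditioned on $z$. If the two child edges both point towards $z$, or both away from it, then $p(z)=0$ and $s(z)\le(s(z_1)+s(z_2))/2$. Otherwise,

$$p(z)=\tfrac12s(z_1)s(z_2)\le\tfrac12\min\{s(z_1),s(z_2)\},\qquad s(z)\le\tfrac12\max\{s(z_1),s(z_2)\}.$$

In both cases, $p(z)\le(s(z_1)+s(z_2))/2-s(z)$. Average over each level and sum over the $d$ levels. The right-hand side telescopes to $1$. □

**Theorem 3.** *Let $n\ge64$ and $n^2\le K\le2^{\sqrt n}$. There are a graph with at most $n$ nodes and $K$ scenarios, each with $\Omega(\log n\log K)$ node-disjoint paths, such that every orientation leaves some scenario without a directed path.*

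Proof. Let $d=\lfloor(\log n)/3\rfloor\ge2$ and $\mu=\lfloor(d/4)\log K\rfloor$. Take $\mu$ disjoint complete binary trees of depth $d$. They have at most $\mu2^{d+1}\le n^{5/6}(\log n)/6\le n$ nodes.

To generate a scenario, draw a pair from $\pi$ independently in each tree. Put the first leaf of each pair into $S$ and the second into $T$. There are $\mu$ node-disjoint $S$-$T$-paths. By Lemma 5, a fixed orientation has no directed $S$-$T$-path with probability at least

$$(1-1/d)^\mu\ge4^{-\mu/d}\ge K^{-1/2}.$$

Generate $K$ scenarios independently. A fixed orientation serves all of them with probability at most $e^{-\sqrt K}\le e^{-n}$. There are fewer than $2^n$ orientations, so some list of scenarios is served by none. □

For this range of $K$, Corollary 1(a) is therefore optimal up to a constant factor whenever $r\log n=O(\log K)$.

*Pairs of nodes.* Lemma 5 also shows that the loss in Corollary 1(b) cannot be $o(\log n)$. Take $m=d2^d$ copies of the tree and identify corresponding leaves. The graph has $n\le8^d$ nodes, and any two of the identified leaves have node-connectivity at least $m$. In any orientation, Lemma 5 gives an ordered pair of these leaves whose path is correctly directed in at most $m/d$ copies. Every other directed path between them passes through one of the other $2^d-2$ leaves. Their directed node-connectivity is thus less than $2m/d\le6m/\log n$.

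## 6. Discussion, conclusions, and future work

We have shown that one orientation preserves the node-, edge-, and mixed connectivities of all pairs up to a factor $O(\log^2n)$ and rounding. It can be chosen before the scenarios are known. For scenarios given by pairs of sets, and $n^2\le K\le2^{\sqrt n}$, the connectivity needed in the worst case to retain a constant number of directed paths is $\Theta(\log n\log K)$.

These results answer the orientation questions of [13] in an approximate sense. They do not yield an exact directed formulation, and they give no guarantee for the small requirements that are common in practice. We have not tried to optimize the constants.

Two questions remain for pairs of single nodes. The first is where the optimal loss lies between $\log n$ and $\log^2n$. The second is whether the loss for all pairs simultaneously can be bounded in terms of their connectivities alone. Theorem 3 shows that no such bound exists for pairs of sets.
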